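# How Long Stochastic Gradient Takes to Succeed for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient bandit algorithm finds the optimal action from every initial policy $p$, but it may first spend a long time on sub-optimal plateaus. We determine this time up to constant factors. For every constant learning rate and every bounded baseline, it is with high probability of order

$$H=\prod_{a}\Big(1+\frac{p_a}{p_*}\Big),$$

where $p_*$ is the initial probability of the optimal action. The familiar estimate $1/p_*$ is the *sum* of the odds $p_a/p_*$, whereas the true delay is governed by their *product*. The probability of the optimal action first falls to order $1/H$. After the escape, the last iterate converges at rate $1/t$, with a constant independent of the initialization.

When the number of actions may grow, the worst-case delay is $\exp(\Theta(1/p_*))$. Sampling noise alone can lengthen the plateau from $O(1/p_*)$ to $\Theta(p_*^{-(K-1)})$ rounds with $K$ actions. In contrast, a policy trained for $T$ rounds recovers from a change of the optimal action in $\Theta(T)$ rounds.

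## 1. Introduction

The gradient bandit algorithm (Sutton and Barto, 2018, Section 2.8) is stochastic gradient ascent on the logits of a softmax policy. Mei et al. (2023) proved that it converges almost surely to the optimal action with a small constant learning rate. Later work extended this to all constant learning rates (Mei et al., 2024), to tied rewards (Robertson et al., 2025), and to bounded baselines (Liu et al., 2026).

These results do not say when convergence begins. The rate bounds of Mei et al. (2020a; 2023) involve $c_*=\inf_t\pi_t(a^*)$, the smallest probability that the optimal action $a^*$ ever has. This quantity depends on the whole trajectory. In the other direction, Theorem 5.6 of Mei et al. (2023) states that some instance has a plateau of length $\Omega(1/p_*)$. Their experiments also show plateaus that become longer when a baseline is added. This suggests the following question.

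> *Can the length of the plateau be read off from the initial policy?*

We show that it can. Up to a constant factor, the answer does not involve the rewards, the learning rate or the baseline.

| Reference | Update | Initial policy | Conclusion |
|---|---|---|---|
| Mei et al. (2020a) | exact | any | gap $O(1/(c_*^2t))$ |
| Mei et al. (2020b; 2023) | exact; stochastic | an example | plateau $\Omega(1/p_*)$ |
| Mei et al. (2024); Robertson et al. (2025) | stochastic, any $\eta$ | any | asymptotic convergence |
| Lattimore (2026b) | stochastic, small horizon-dependent $\eta$ | uniform | polylogarithmic regret |
| **This paper** | **stochastic, any $\eta$** | **any** | **plateau $\Theta(H)$, $c_*=\Theta(1/H)$, then gap $O(1/t)$** |

*Table 1. Dependence on the initial policy. The last row holds at any fixed confidence level.*

Several other slowdowns are known. Li et al. (2021) construct Markov decision processes on which exact softmax policy gradient takes exponential time. Shang et al. (2026) show, for gradient flow, that a mediocre action can cause a delay superlinear in $1/p_*$. Lattimore (2026a) shows, in a diffusion approximation, that noise can select the wrong one of two nearly tied actions, and that logarithmically many poor actions then suffice for linear regret. That construction is the closest precursor of our exponential lower bound.

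Baudry et al. (2025) identify a gap in the rate argument of Mei et al. (2023), and prove that large learning rates can give polynomial *expected* regret. Our statements are therefore in probability. Mei and Osband (2026) and Wang et al. (2026) analyze modified updates that can converge faster. To our knowledge, matching bounds for all initial policies were not known even for exact gradients.

The contributions are as follows.

- We determine the escape time and $c_*$ up to constants, uniformly over initial policies (Theorem 5.1). We also determine every action probability between transitions (Theorem 5.2).
- We prove that the worst-case escape time over all numbers of actions is $\exp(\Theta(1/p_*))$ (Theorem 5.3).
- We separate stochastic from exact gradients by an arbitrarily large polynomial factor, and we find the recovery time after a change of rewards (Section 6).

Section 2 fixes the setting, and Section 3 explains informally why a product appears. Section 4 develops the main tool, a change of clock. Sections 5 and 6 state the results, and Section 7 concludes. Complete proofs are in the appendices.

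## 2. The Gradient Bandit Algorithm

There are $K\ge2$ actions. Action $a$ has a reward distribution on $[-R_{\max},R_{\max}]$ with mean $r(a)$. The policy in round $t$ is

$$\pi_t(a)=e^{\theta_t(a)}/Z_t,\qquad Z_t=\sum_b e^{\theta_t(b)}.$$

**Algorithm 1.** Given $\theta_1\in\mathbb R^K$ and $\eta>0$, repeat for $t=1,2,\dots$:

1. Choose a baseline $B_t\in[-R_{\max},R_{\max}]$ using the past.
2. Draw $a_t\sim\pi_t$, observe its reward $R_t$, and put $Y_t=R_t-B_t$.
3. Set $\theta_{t+1}(a)=\theta_t(a)+\eta Y_t\big(\mathbb I\{a_t=a\}-\pi_t(a)\big)$ for all $a$.

This includes $B_t=0$ and the average-reward baseline. We write $\mathbb E_t$ for expectation given everything that precedes the draw of $a_t$, and we put $M=2R_{\max}$.

Let $p=\pi_1$. Shifting all logits by a constant changes nothing, so we normalize $\theta_1(a)=\log p_a$.

**Assumption 2.1 (Unique optimum).** A single action $a^*$ maximizes $r$. We write $p_*=p_{a^*}$.

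**Assumption 2.2 (Ties are noisy).** There is $\sigma>0$ such that $\mathbb E_t[Y_t^2\mid a_t=a]\ge\sigma^2$ for all $t$ and every action $a$ that shares its mean with another action.

Both assumptions hold when the means are distinct, as in Mei et al. (2023). The second also holds, for every baseline, when tied actions have rewards of positive variance. Section 6 shows that it cannot be dropped.

For a vector $x$ and a set $U$ of actions, write $x(U)=\sum_{a\in U}x(a)$. Let $\xi_t=\theta_{t+1}-\theta_t$ and $v_t=\pi_t^\top r$.

**Proposition 2.3 (One update).** The sum of the logits is constant in $t$. For every set $U$,

$$|\xi_t(U)|\le\eta M,\qquad \mathbb E_t|\xi_t(U)|\le2\eta M\,\pi_t(U)(1-\pi_t(U)),\tag{1}$$

$$\mathbb E_t\,\xi_t(U)=\eta\sum_{a\in U,\ b\notin U}\pi_t(a)\pi_t(b)\,(r(a)-r(b)).\tag{2}$$

In particular, $\mathbb E_t\,\xi_t(a)=\eta\,\pi_t(a)(r(a)-v_t)$.

**Constants.** Throughout, $\delta\in(0,1/2)$ is a confidence parameter. Unless stated otherwise, positive constants $c,C$ may depend on $K,\eta,R_{\max},r,\sigma$, and on $\delta$ when it is present. They **never depend on $p$, $t$ or the baseline rule**. We write $x\asymp y$ for $y/C\le x\le Cy$.

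## 3. Preliminary Plateau Analysis

If the policy did not move, $a^*$ would first be drawn after about $1/p_*$ rounds. But the policy keeps learning about the other actions while it waits. The following heuristic, which is not used in the proofs, shows the effect.

Suppose that $n$ sub-optimal actions start with comparable probabilities and that $a^*$ is far behind. The best of the $n$ pushes the others down to probability about $1/t$. Since the logits have a fixed sum, its own logit rises to about $(1-1/n)\log t$. The logit of $a^*$ has barely moved, so

$$\pi_t(a^*)\approx p_*\,t^{-(1-1/n)},\qquad \sum_{s\le t}\pi_s(a^*)\approx p_*\,t^{1/n}.$$

The optimal action is therefore first tried at $t\approx p_*^{-n}$. Each competitor costs another factor of $1/p_*$.

A proof must handle initial probabilities on many scales, repeated changes of leader, and learning rates too large for a smoothness argument. The next section does so by measuring time differently.

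## 4. New Analysis: One Clock for All Actions

Define

$$X_t(a)=e^{-\theta_t(a)},\qquad d_t=1/Z_t,\qquad N(w)=\min\{t:\ d_1+\dots+d_t>w\},$$

with $N(\infty)=\infty$. We call $d_t$ the *clock length* of round $t$. The stopping time $N(w)$ is the round in which the clock passes $w$. The definition of softmax and the conservation of the logit sum give

$$\pi_t(a)X_t(a)=d_t,\qquad\qquad e^{\theta_t(a)}=p_a\prod_{b\ne a}p_bX_t(b).\tag{3}$$

Lattimore (2026b) uses the potential $e^{-\theta_t(a)}$ and the conservation law to bound the logits. We use them to obtain two-sided estimates in clock time. The conversion from clock time to rounds is given by the polynomial

$$\Phi(w)=\prod_a(1+p_aw).$$

For $A\ge1$, comparing factors gives

$$\Phi(Aw)\le A^K\Phi(w),\qquad\text{and}\qquad \Phi(Aw)\ge\tfrac A2\,\Phi(w)\ \text{ if some }p_aw\ge1.\tag{4}$$

### 4.1 Speed Limit: Rare Actions Stay Put

**Lemma 4.1 (Speed limit).** Let $C_0=2\eta Me^{\eta M}$. For every action $a$ and every $w>0$,

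$$\mathbb E\sup_{t\le N(w)}\big|X_t(a)-1/p_a\big|\le C_0w.$$

In particular,

$$\Pr\big(X_t(a)<1/(2p_a)\text{ for some }t\le N(w)\big)\le2C_0\,p_aw.\tag{5}$$

Thus the logit of $a$ is essentially frozen until the clock reaches order $1/p_a$. By (3), a limit on how far logits fall also limits how far they rise.

**Lemma 4.2 (Upper bound on rounds).** For every $w>0$, with probability at least $1-\delta$,

$$Z_t\le C\,\Phi(w)/w\ \text{ for all }t\le N(w),\qquad N(w)\le C\,\Phi(w).$$

Moreover, $N(w)$ is almost surely finite. For $w\ge1$ and $\kappa=1/(1+e^{\eta M})$,

$$\kappa w\le\sum_{t<N(w)}d_t\le w.\tag{6}$$

### 4.2 Competition: One Leader at a Time

Fix a nonempty set $J$ of actions with a common mean $r_J$. Let $L$ be the set of actions with smaller mean, and let $F$ be the complement of $J\cup L$. Choose $\Delta\in(0,M]$ with $r(a)\le r_J-\Delta$ for all $a\in L$. For $h>0$, define the stopping time

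$$\nu(h)=\min\Big\{t:\ \sum_{s\le t}\pi_s(L)\,d_s>h\Big\},$$

where $\min\emptyset=\infty$.

The first lemma says that, while $F$ is frozen, worse actions hold substantial probability for only a short clock time. Its proof uses the comparison of drift and variance that underlies Mei et al. (2023; 2024).

**Lemma 4.3 (Worse actions lose the lead).** There are $c>0$ and $C\ge1$, depending only on $\eta,R_{\max},\Delta,|J|,\delta$, with the following property. Suppose that $1/p_a\le x$ for all $a\in J$ and that $w\,p(F)\le c$. Put $h=Cx$. Then, with probability at least $1-\delta$,

$$\nu(h)\ge N(w)\qquad\text{and}\qquad\min_{a\in J}X_t(a)\le h\ \text{ for all }t\le N(w).$$

If $F$ is empty, one may take $w=\infty$.

The next two lemmas show that losing actions fall as fast as Lemma 4.1 permits. Drift pushes down the worse actions, and noise pushes down the tied ones.

**Lemma 4.4 (Losers are pushed down).** For finite $w,y,h>0$ and $a\in L$,

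$$\mathbb E\sum_{t<N(w)\wedge\nu(h)}d_t\,\mathbb I\{X_t(a)\le y\}\le C\big(\sqrt{wy}+h\big),$$

where $C$ depends only on $\eta,R_{\max},\Delta$. If $|J|\ge2$, the same bound holds for $a\in J$ with the indicator $\mathbb I\{X_t(a)\le y,\ \pi_t(a)\le1/2\}$, and with $C$ also depending on $\sigma$.

**Lemma 4.5 (Worse actions stay down).** There is a constant $A_0\ge1$ with the following property. Let $A\ge A_0$, $h>0$ and $u\ge\max\{1,A^3h\}$. Then, with probability at least $1-\delta$,

$$X_t(a)>u/A^2\qquad\text{for all }a\in L\text{ and all rounds }t\text{ with }N(u)\le t\le\nu(h).$$

### 4.3 From Clock Time to Rounds

At a typical clock time $w$, every action except the leader has $p_aX_t(a)$ of order $1+p_aw$. The second identity in (3) then determines $Z_t$, the number of rounds per unit of clock time.

**Proposition 4.6 (Clock conversion).** For every initial policy and every $w>0$, with probability at least $1-\delta$,

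$$\Phi(w)/C\le N(w)\le C\,\Phi(w).$$

## 5. New Escape Time Results

Action $a$ starts to move at clock time $1/p_a$. By Proposition 4.6, the corresponding round is of order

$$H_a=\Phi(1/p_a)=\prod_b\Big(1+\frac{p_b}{p_a}\Big).$$

We write $H=H_{a^*}$ and $\tau=\min\{t:\pi_t(a^*)\ge1/2\}$.

### 5.1 Length of the Plateau

**Theorem 5.1 (Escape time).** For every $\eta>0$ and $\delta\in(0,1/2)$ there is $C$ such that, for every initial policy, the following hold with probability at least $1-\delta$:

**(a)** $\pi_t(a^*)\le\delta$ for all $t\le H/C$.

**(b)** $\pi_t(a^*)\ge1-\delta$ for all $t\ge CH$.

**(c)** $1/(CH)\le\inf_t\pi_t(a^*)\le C/H$.

Parts (a) and (b) give $\tau\asymp H$. Part (c) identifies the quantity $c_*$ in the earlier rate bounds. Letting $\delta\to0$ in (b) recovers almost sure convergence.

Expanding the product and applying the AM–GM inequality gives

$$\frac2{p_*}\le H\le2\Big(1+\frac{1-p_*}{(K-1)p_*}\Big)^{K-1}.$$

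So the previously known order $1/p_*$ is the *best* case. The worst case, of order $p_*^{-(K-1)}$, occurs when the remaining probability is spread evenly. Among all policies with a given $p_*$, the one with the largest entropy has the largest $H$.

### 5.2 The Trajectory and the Convergence Rate

For $t>1$, let $w_t>0$ solve $\Phi(w_t)=t$.

**Theorem 5.2 (Policy between transitions).** There is $C$ with the following property. Suppose that an action $j$ and a round $t$ satisfy

$$t\ge CH_j,\qquad t\le H_a/C\ \text{ for every }a\ne j\text{ with }r(a)\ge r(j).$$

Then, with probability at least $1-\delta$, for all $a\neq j$,

$$\frac1{Ct}\cdot\frac{p_aw_t}{1+p_aw_t}\ \le\ \pi_t(a)\ \le\ \frac Ct\cdot\frac{p_aw_t}{1+p_aw_t}.$$

For distinct means, this describes the algorithm as a sequential search. It discovers the actions in decreasing order of initial probability, reaching action $a$ around round $H_a$. Between discoveries it commits to the best action found so far.

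For $j=a^*$ the second condition is empty. Hence, for every $t\ge CH$, with probability at least $1-\delta$,

$$r(a^*)-\pi_t^\top r\le C'/t.$$

This last-iterate bound holds for every constant learning rate. The initial policy determines when it starts to apply, but does not affect $C'$.

### 5.3 Many Actions

The constants above depend on $K$. The inequality $H\le e^{1/p_*}$ suggests what happens when $K$ is unrestricted, and the next theorem confirms it. It does not need Assumption 2.2.

**Theorem 5.3 (Exponential worst case).** Fix $\eta,R_{\max},\Delta,\delta$. There are constants $C$ and $A\ge1$, depending only on these four numbers, such that the following hold.

**(a)** For every $K$, every $p$, and every bandit with $r(a^*)\ge r(a)+\Delta$ for all $a\ne a^*$,

$$\Pr\big(\tau\le e^{C/p_*}\big)\ge1-\delta.$$

**(b)** Let the actions be $a^*$, $j$ and $n\ge5$ others. Suppose that $r(a^*)-\Delta\ge r(j)\ge r(b)+\Delta$ for each of the others $b$. Let $p_*=1/(An)$, $p_j=1/2-p_*$ and $p_b=1/(2n)$. Then

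$$\Pr\big(\tau\ge e^{n}=e^{1/(Ap_*)}\big)\ge1-\delta.$$

In (b), the optimal action leads by a constant gap and starts within a constant factor of its uniform share $1/K$. The plateau is nevertheless exponential in $K$.

## 6. The Effect of Baselines, Noise and Changing Rewards

**Baselines.** The constants in Theorem 5.1 are uniform over baseline rules. So the slowdown observed by Mei et al. (2023, Section 7.1) is at most a constant factor, however poor the initialization. Under our assumptions, no bounded baseline can gain more than a constant factor either.

**Noise.** Proposition 2.3 also holds for exact gradient ascent, in which $\xi_t$ is replaced by its mean. The only other property of the update that we use is Assumption 2.2, in the case $|J|\ge2$ of Lemma 4.4. For distinct means, all our results therefore hold for exact gradients too. With ties, the two algorithms behave very differently.

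**Corollary 6.1 (Noise lengthens the plateau).** Suppose that all sub-optimal actions have the same mean, rewards of positive variance, and initial probability $(1-p_*)/(K-1)$. Then exact gradient ascent has $\tau\le C/p_*$. Algorithm 1, with the same learning rate, has $\tau\asymp p_*^{-(K-1)}$ with probability at least $1-\delta$.

The proof also shows that Algorithm 1 has $\tau\le C/p_*$ with probability at least $1-\delta$ if $B_t=0$, the sub-optimal rewards are identically zero, and the optimal rewards are nonnegative. So Assumption 2.2 cannot be dropped from Theorem 5.1(a).

**Changing rewards.** After $T$ rounds, a losing action has probability of order $1/T$. From a general policy with $p_*=1/T$, escape can take order $T^{K-1}$ rounds. A trained policy does much better, because it keeps all losing actions at comparable probabilities.

**Corollary 6.2 (Linear recovery).** Suppose that, from round $T$ on, the bandit is replaced by one with a different optimal action $b$, and that both bandits satisfy our assumptions. There is $C$, depending on both bandits, such that for $T\ge C\max_aH_a$, with probability at least $1-\delta$,

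$$\pi_t(b)\le\delta\ \text{ for }T\le t\le(1+1/C)T,\qquad \pi_t(b)\ge1-\delta\ \text{ for all }t\ge CT.$$

## 7. Conclusions

A single polynomial, $\Phi(w)=\prod_a(1+p_aw)$, describes how the gradient bandit algorithm depends on its initialization. It gives the escape time, the smallest probability of the optimal action, and the policy between transitions. We have not optimized the dependence of the constants on the learning rate, the gaps or the confidence level. That dependence, and the corresponding formula for Markov decision processes, remain open.

## A. Proofs for Sections 2 and 4

We use Ville's inequality: a nonnegative supermartingale that starts at $s$ ever reaches $s'$ with probability at most $s/s'$. Each proof combines at most ten probabilistic estimates. We apply each with failure probability at most $\delta/10$, abbreviated "w.h.p.", and work on the intersection of the resulting events.

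### A.1 Proof of Proposition 2.3

We have $\xi_t(U)=\eta Y_t(\mathbb I\{a_t\in U\}-\pi_t(U))$ and $|Y_t|\le M$. This vanishes when $U$ contains all actions. Since $\mathbb E_t|\mathbb I\{a_t\in U\}-\pi_t(U)|=2\pi_t(U)(1-\pi_t(U))$, it also gives (1).

The baseline cancels in expectation, so $\mathbb E_t\,\xi_t(a)=\eta\,\pi_t(a)\sum_b\pi_t(b)(r(a)-r(b))$. On summing over $a\in U$, the terms with $b\in U$ cancel, which gives (2). ∎

We record one consequence. Put $\lambda=\min\{1,\Delta/(2\eta M^2e^{\eta M})\}$. By (1), $\mathbb E_t\,\xi_t(U)^2\le2\eta^2M^2\pi_t(U)(1-\pi_t(U))$. Since $e^z\le1+z+z^2e^{|z|}/2$, for $|\mu|\le\lambda$ we obtain

$$\mathbb E_t\,e^{\mu\xi_t(U)}\le1+\mu\,\mathbb E_t\,\xi_t(U)+|\mu|\frac{\eta\Delta}2\,\pi_t(U)(1-\pi_t(U)).\tag{7}$$

### A.2 Proof of Lemma 4.1

By (1) and (3),

$$\mathbb E_t|X_{t+1}(a)-X_t(a)|\le e^{\eta M}X_t(a)\,\mathbb E_t|\xi_t(a)|\le C_0d_t.$$

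Sum over $t<N(w)$ and use $\sum_{t<N(w)}d_t\le w$. This bounds the expected total variation of $X_t(a)$ up to round $N(w)$ by $C_0w$. Markov's inequality gives (5). ∎

### A.3 Proof of Lemma 4.2

Let $A=\max\{1,KC_0/\delta\}$. By Lemma 4.1, with probability at least $1-\delta$ we have $p_aX_t(a)\le1+Ap_aw$ for all $a$ and all $t\le N(w)$. Summing the second identity in (3) over $a$ and using (4),

$$Z_t\le\Phi'(Aw)\le\frac{K\,\Phi(Aw)}{Aw}\le KA^{K-1}\frac{\Phi(w)}w.$$

Hence $N(w)-1=\sum_{t<N(w)}Z_td_t\le KA^{K-1}\Phi(w)$. As $\Phi\ge1$, the bound on $N(w)$ follows. Since $\delta$ is arbitrary, $N(w)$ is almost surely finite.

If $w\ge1=d_1$, then $N=N(w)\ge2$. By (1), $d_N\le e^{\eta M}d_{N-1}$. Therefore $w<\sum_{t\le N}d_t\le(1+e^{\eta M})\sum_{t<N}d_t$, which proves (6). ∎

### A.4 Proof of Lemma 4.3

Let $\bar X_t=\exp(-\theta_t(J)/|J|)$ be the geometric mean of $X_t$ over $J$. Put $G_t=(\bar X_t/x)^\lambda$, so that $G_1\le1$. By (2),

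$$\mathbb E_t\,\xi_t(J)\ge\eta\,\pi_t(J)\big(\Delta\,\pi_t(L)-M\,\pi_t(F)\big).$$

Apply (7) with $\mu=-\lambda/|J|$. With $c_1=\lambda\eta\Delta/(2|J|)$ and $C_1=2\eta M$, this gives

$$\mathbb E_t\,G_{t+1}\le G_t\big(1+C_1\pi_t(F)\big)-c_1G_t\,\pi_t(J)\pi_t(L).$$

Let $\Lambda_t=\prod_{s<t}(1+C_1\pi_s(F))$. Then

$$\frac{G_t}{\Lambda_t}+c_1\sum_{s<t}\frac{G_s\,\pi_s(J)\pi_s(L)}{\Lambda_{s+1}}$$

is a nonnegative supermartingale that starts at a value at most $1$. With probability at least $1-\delta/2$, it never exceeds $2/\delta$.

Take $c=\min\{1/2,\delta/(4C_0)\}$. By (5), with probability at least $1-\delta/2$ we have $\pi_t(F)\le2p(F)d_t$ for all $t\le N(w)$. Then $\sum_{t<N(w)}\pi_t(F)\le1$, so $\Lambda_t\le e^{C_1}$ for $t\le N(w)$. If $F$ is empty, then $\Lambda_t=1$ for all $t$.

On both events there is a constant $C_2\ge1$ such that

$$\sup_{t\le N(w)}G_t\le C_2,\qquad\sum_{t<N(w)}G_t\,\pi_t(J)\pi_t(L)\le C_2.$$

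The first bound gives $\min_{a\in J}X_t(a)\le\bar X_t\le C_2^{1/\lambda}x$. Next, (3) gives $d_t\le\bar X_t\pi_t(J)=xG_t^{1/\lambda}\pi_t(J)$. Therefore

$$\sum_{t<N(w)}\pi_t(L)\,d_t\le x\,C_2^{1/\lambda-1}\sum_{t<N(w)}G_t\,\pi_t(J)\pi_t(L)\le C_2^{1/\lambda}x.$$

Both claims follow with $C=C_2^{1/\lambda}$. ∎

### A.5 Proof of Lemma 4.4

Every action outside $L$ has mean at least $r_J$. Hence

$$v_t-r(a)\ge\Delta-2M\pi_t(L)\quad(a\in L),\qquad v_t-r(a)\ge-M\pi_t(L)\quad(a\in J).\tag{8}$$

Let $\varphi(\theta)=\log(y+e^{-\theta})$. Writing $X=e^{-\theta}$, we have

$$\varphi'=-\frac X{y+X},\qquad\varphi''=\frac{yX}{(y+X)^2},\qquad|\varphi'''|\le\varphi''.$$

So $\varphi''$ changes by a factor of at most $e^{\eta M}$ within one update. Put $\varphi_t=\varphi(\theta_t(a))$ and $X=X_t(a)$. Taylor's theorem and (3) give

$$y\,\mathbb E_t[\varphi_{t+1}-\varphi_t]\ge\frac{y}{y+X}\,\eta\,(v_t-r(a))\,d_t+\frac{e^{-\eta M}}2\Big(\frac y{y+X}\Big)^2X\,\mathbb E_t\,\xi_t(a)^2.$$

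For $a\in L$, drop the last term and use (8). For $a\in J$ with $|J|\ge2$, use (8) together with

$$X\,\mathbb E_t\,\xi_t(a)^2\ge\eta^2\sigma^2(1-\pi_t(a))^2d_t,$$

which follows from Assumption 2.2 by restricting to the event $a_t=a$. In both cases, with $I_t$ the indicator in the statement,

$$y\,\mathbb E_t[\varphi_{t+1}-\varphi_t]\ge c\,d_tI_t-2\eta M\,\pi_t(L)\,d_t.$$

Sum over $t<\zeta=N(w)\wedge\nu(h)\wedge n$. Since $\sum_{t<\nu(h)}\pi_t(L)d_t\le h$,

$$c\,\mathbb E\sum_{t<\zeta}d_tI_t\le y\,\mathbb E[\varphi_\zeta-\varphi_1]+2\eta Mh.$$

By Jensen's inequality and Lemma 4.1,

$$\mathbb E[\varphi_\zeta-\varphi_1]\le\log\frac{y+1/p_a+C_0w}{y+1/p_a}\le\log\Big(1+\frac{C_0w}y\Big)\le\sqrt{\frac{C_0w}y}.$$

Let $n\to\infty$. ∎

### A.6 Proof of Lemma 4.5

Fix $a\in L$, and put $y=u/A$, $z=u/A^2$ and $\nu=\nu(h)$. Let $S$ be the first round with $X_S(a)>y$.

*The action falls.* If $N(u)\le\nu$ and $S\ge N(u)$, then by (6) the sum in Lemma 4.4, with $w=u$, is at least $\kappa u$. By Markov's inequality, this event has probability at most $C(A^{-1/2}+A^{-3})$.

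*It does not return.* Let $V_t=\min\{1,(z/X_t(a))^\lambda\}$. If $X_t(a)\le z$, then $V_{t+1}\le V_t$. Otherwise $\pi_t(a)\le d_t/z$, and (7) and (8) give

$$\mathbb E_t\,V_{t+1}\le V_t\Big(1+\lambda\eta\,\pi_t(a)\big(r(a)-v_t+\Delta/2\big)\Big)\le V_t+\frac{2\eta M}z\,\pi_t(L)\,d_t.$$

It follows that

$$V_t+\frac{2\eta M}z\Big(h-\sum_{s<t}\pi_s(L)\,d_s\Big),$$

stopped at $\nu$, is a nonnegative supermartingale. If $S$ is finite and $S\le\nu$, its value in round $S$ is at most $A^{-\lambda}+2\eta M/A$. Its value is at least $1$ in any round $t\le\nu$ with $X_t(a)\le z$. By Ville's inequality started at $S$, such a round follows $S$ with probability at most $A^{-\lambda}+2\eta M/A$.

Sum both failure probabilities over $a\in L$ and take $A_0$ large. ∎

### A.7 Proof of Proposition 4.6

The upper bound is Lemma 4.2. For the lower bound, let $\varepsilon\in(0,1/2)$ be a small constant, to be chosen independently of $p$ and $w$.

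**Step 1: find a gap between scales.** The $K+1$ intervals $(\varepsilon^{2i+2}w,\varepsilon^{2i}w]$, $i=0,\dots,K$, are disjoint. One of them therefore contains none of the numbers $1/p_a$. Write it as $(\varepsilon u,u/\varepsilon]$, where $\varepsilon^{2K+1}w\le u\le w$.

Call $a$ *awake* if $1/p_a\le\varepsilon u$, and *asleep* if $1/p_a>u/\varepsilon$. Every action is one or the other.

Since $N(w)\ge N(u)$, by (4) it suffices to prove $N(u)\ge c\,\Phi(u)$. If all actions are asleep, then $\Phi(u)\le2^K$, and the claim follows from $N(u)\ge1$. So assume that some action is awake. This forces $u\ge1$.

**Step 2: crowded rounds take little clock time.** Let $J$ be the set of awake actions whose mean is largest among the awake actions. All awake actions lie in $J\cup L$, so $u\,p(F)\le K\varepsilon$. For small $\varepsilon$, Lemma 4.3 applies with $x=\varepsilon u$. It gives $\nu(h)\ge N(u)$ w.h.p., where $h=C\varepsilon u$ and $C$ does not depend on $\varepsilon$.

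Call a round *crowded* if at least two awake actions have $X_t(a)\le\varepsilon u$. In a crowded round, either one of these two actions lies in $L$, or both lie in $J$ and one has probability at most $1/2$. By Lemma 4.4 with $y=\varepsilon u$, the crowded rounds before $N(u)\wedge\nu(h)$ have expected total clock length at most $C\sqrt\varepsilon\,u$.

For small $\varepsilon$, Markov's inequality and (6) show that w.h.p. the uncrowded rounds $t<N(u)$ have total clock length at least $\kappa u/2$. Also, by (5), w.h.p. every asleep action $b$ has $p_bX_t(b)\ge1/2$ for all $t\le N(u)$. Fix such an $\varepsilon$.

**Step 3: count the uncrowded rounds.** In an uncrowded round, let $i$ be an awake action with the smallest $X_t$. Every $b\ne i$ satisfies

$$p_bX_t(b)\ge\tfrac\varepsilon2(1+p_bu).$$

For awake $b$, this follows from $X_t(b)>\varepsilon u$ and $p_bu\ge1$. For asleep $b$, it follows from $p_bX_t(b)\ge1/2$ and $p_bu\le1$. Moreover, $p_i\ge(1+p_iu)/(2u)$. By (3),

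$$Z_t\ge e^{\theta_t(i)}\ge(\varepsilon/2)^K\,\Phi(u)/u.$$

Summing $1=Z_td_t$ over the uncrowded rounds gives $N(u)\ge(\kappa/2)(\varepsilon/2)^K\Phi(u)$. ∎

## B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Part (b) and the lower bound in (c).** Take $J=\{a^*\}$, so that $F$ is empty. Apply Lemma 4.3 with $x=1/p_*$ and $w=\infty$. With $h=C/p_*$, w.h.p. we have $\nu(h)=\infty$ and $X_t(a^*)\le h$ for all $t$.

Let $A=\max\{A_0,K/\delta\}$ and $u=A^3h$. By Lemma 4.5, w.h.p. every $a\ne a^*$ and every $t\ge N(u)$ satisfy

$$\pi_t(a)\le\frac{X_t(a^*)}{X_t(a)}\le\frac h{u/A^2}=\frac1A\le\frac\delta K.$$

By Lemma 4.2 and (4), w.h.p. $N(u)\le C\Phi(u)\le C'H$. This proves (b).

For $t\le N(u)$, the same lemma gives

$$\pi_t(a^*)=\frac1{X_t(a^*)Z_t}\ge\frac u{h\,C\,\Phi(u)}\ge\frac1{C'H}.$$

For later $t$ we have $\pi_t(a^*)\ge1/2\ge1/H$. This proves the lower bound in (c).

**Part (a) and the upper bound in (c).** Let $i$ be an action with $p_i\ge1/K$. Let $w=c/p_*$ for a small constant $c\le1/2$. By Lemma 4.1 and Markov's inequality, w.h.p. for all $t\le N(w)$,

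$$X_t(a^*)\ge\frac1{2p_*},\qquad X_t(i)\le K+\frac\delta{4p_*}.$$

By Proposition 4.6 and (4), w.h.p. $N(w)\ge H/C$.

If $p_*\le\delta/(4K)$, then $\pi_t(a^*)\le X_t(i)/X_t(a^*)\le\delta$ for all $t\le N(w)$, which is (a). Otherwise $H\le(1+4K/\delta)^K$, and (a) is vacuous once $C$ exceeds this number.

In either case,

$$\sum_{t\le N(w)}\pi_t(a^*)\le1+2p_*\sum_{t<N(w)}d_t\le2.$$

Hence $\inf_t\pi_t(a^*)\le2/N(w)\le2C/H$. ∎

### B.2 Proof of Theorem 5.2

Write $w=w_t$ and take $J=\{j\}$. Let $D$ be a large constant, chosen last. If the constant in the hypothesis is at least $D^K$, then (4) gives

$$p_jw\ge D,\qquad p_aw\le1/D\ \text{ for all }a\in F.$$

**Step 1: locate round $t$ on the clock.** Let $C_1\ge1$ be the constant of Proposition 4.6, and put $\beta=2C_1$. If $D\ge\beta$, the second inequality in (4) gives $C_1\Phi(w/\beta)\le t\le\Phi(\beta w)/C_1$. So w.h.p.

$$N(w/\beta)\le t\le N(\beta w).$$

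By Lemma 4.1, w.h.p.

$$|X_t(a)-1/p_a|\le C_2w\qquad\text{for all }a,\tag{9}$$

where $C_2$ does not depend on $D$.

**Step 2: determine the losing logits.** For large $D$, Lemma 4.3 applies with $x=w/D$ and horizon $\beta w$. It gives $\nu(h)\ge N(\beta w)$ w.h.p., with $h=C_3w/D$ and $C_3$ independent of $D$.

Enlarging $D$ if necessary, $u=w/\beta$ satisfies $u\ge\max\{1,A_0^3h\}$. By Lemma 4.5, w.h.p.

$$X_t(a)\ge w/(\beta A_0^2)\qquad\text{for all }a\in L.\tag{10}$$

Require also $D\ge2C_2$, and let $a\ne j$. If $1/p_a\ge2C_2w$, then (9) gives $p_aX_t(a)\asymp1+p_aw$. This case covers all of $F$. Otherwise $a\in L$, and the same conclusion follows from (9) and (10).

**Step 3: determine the leading logit.** By (3) and $p_jw\ge1$,

$$e^{\theta_t(j)}\asymp\frac{p_j\,\Phi(w)}{1+p_jw}\asymp\frac tw.$$

Therefore, for $a\ne j$,

$$\frac{\pi_t(a)}{\pi_t(j)}=\frac1{X_t(a)\,e^{\theta_t(j)}}\asymp\frac1t\cdot\frac{p_aw}{1+p_aw}.$$

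These ratios are bounded above by a constant, so $\pi_t(j)\asymp1$, and the claim follows. ∎

### B.3 Proof of Theorem 5.3

All constants in this proof are independent of $K$. We use only Lemma 4.1, inequality (6), Lemma 4.3 with $|J|=1$, and Lemma 4.4 for $a\in L$.

**Part (a).** By Lemma 4.3 with $J=\{a^*\}$, w.h.p.

$$\sum_t(1-\pi_t(a^*))\,d_t\le h=C/p_*.\tag{11}$$

Put $w=2h$. If $\tau>N(w)$, the first $N(w)$ terms of this sum would exceed $w/2=h$. Hence $\tau\le N(w)$.

Let $Q_t=\sum_a(\theta_1(a)-\theta_t(a))_+$. The sum of the logits is conserved, so $\theta_t(a)\le\theta_1(a)+Q_t$ for every $a$. Thus $Z_t\le e^{Q_t}$.

The $a$-th term of $Q_t$ can change in round $t$ only if $\theta_t(a)\le\theta_1(a)+\eta M$. In that case $\pi_t(a)\le e^{\eta M}p_ad_t$. By (1),

$$\mathbb E_t|Q_{t+1}-Q_t|\le\sum_aC_0\,p_ad_t=C_0d_t.$$

So w.h.p. $Q_t\le10C_0w/\delta$ for all $t\le N(w)$. Consequently,

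$$\tau\le1+\sum_{t<N(w)}Z_td_t\le1+w\,e^{10C_0w/\delta}\le e^{C'/p_*}.$$

**Part (b).** Take $J=\{j\}$, so that $F=\{a^*\}$ and $|L|=n$. Put $w=\beta n$. We choose $\beta\ge1$ large first, and then $A$ much larger.

We have $p_j\ge1/4$ and $w\,p(F)=\beta/A$. Apply Lemma 4.3 with $x=4$, together with (5). There is a constant $h$, independent of $\beta$, $A$ and $n$, such that w.h.p.

$$\nu(h)\ge N(w),\qquad X_t(j)\le h<\frac{An}2\le X_t(a^*)\quad\text{for all }t\le N(w).$$

Call this event $E$. On $E$ we have $\pi_t(a^*)<\pi_t(j)$ for $t\le N(w)$, so $\tau>N(w)$.

Call a round $t<N(w)$ *low* if $Z_t<e^n$. For $b\in L$, let $g_t(b)=\theta_t(b)-\theta_1(b)+2$. In a low round on $E$, the logit of $j$ has risen by at most $n+\log4$, and that of $a^*$ by at most $\log2$. Using conservation for the first bound below and $\theta_t(b)<n$ for the second,

$$\sum_{b\in L}g_t(b)\ge n-\log8\ge\frac n2,\qquad g_t(b)\le n+\log(2n)+2\le2n.$$

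Now $g_t(b)\ge s$ is equivalent to $X_t(b)\le y_s$, where $y_s=2ne^{2-s}$. So on $E$,

$$\mathbb I\{t\text{ is low}\}\le\frac2n\sum_{b\in L}\int_0^{2n}\mathbb I\{X_t(b)\le y_s\}\,ds.$$

By Lemma 4.4,

$$\mathbb E\Big[\mathbb I_E\sum_{t\text{ low}}d_t\Big]\le C\int_0^{2n}\big(\sqrt{wy_s}+h\big)\,ds\le C'n\sqrt\beta.$$

By (6), the rounds $t<N(w)$ have total clock length at least $\kappa\beta n$. For large $\beta$, Markov's inequality shows that w.h.p. the rounds that are not low have total clock length at least $\kappa\beta n/2\ge1$. Each of them has $d_t\le e^{-n}$, so there are at least $e^n$ of them. Hence $\tau>N(w)\ge e^n$. ∎

## C. Proofs for Section 6

### C.1 Proof of Corollary 6.1

Here $H\asymp p_*^{-(K-1)}$, so the claim for Algorithm 1 follows from Theorem 5.1.

Under exact gradient ascent, every sub-optimal action has $r(a)\le v_t$, so its logit never increases. Hence

$$(1-\pi_t(a^*))\,Z_t=\sum_{a\ne a^*}e^{\theta_t(a)}\le1.$$

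For $t<\tau$, this gives $Z_t\le2$ and $(1-\pi_t(a^*))\,d_t\ge1/4$. Lemma 4.3 uses only Proposition 2.3, so (11) holds with positive probability. The process is deterministic, so (11) holds surely. Thus $\tau\le1+4C/p_*$.

In the zero-reward example following the corollary, the sub-optimal logits of Algorithm 1 also never increase. The same argument applies on the event (11). ∎

### C.2 Proof of Corollary 6.2

Since $T\ge\max_aH_a$, we have $p_aw_T\ge1$ for every $a$. Apply Theorem 5.2 to the first bandit, with $j=a^*$. W.h.p. $\pi_T(a)\asymp1/T$ for all $a\ne a^*$, and $\pi_T(a^*)\asymp1$.

On this event,

$$\prod_a\Big(1+\frac{\pi_T(a)}{\pi_T(b)}\Big)\asymp T,$$

because the factor for $a^*$ has order $T$ and all the other factors have order one.

Conditionally on the past, the process from round $T$ on is Algorithm 1 for the second bandit with initial policy $\pi_T$. The constants of Theorem 5.1 do not depend on the initial policy or the baseline rule. Parts (a) and (b) of that theorem, applied conditionally, give the result. ∎
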